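\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\bmu}{\bm{\mu}}

\title{The Exact Price of Fairness in Allocating Resources\\ with Power Law Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a resource is divided among groups before their demand is known, giving people in different groups a similar chance of service can reduce the number of people served. The Price of Fairness measures this loss. For $h$ groups with power law (Lomax) demand, Donahue and Kleinberg bounded it by $hH_h$, where $H_h$ is the $h$th harmonic number.

Here we determine the worst case over all exponents exactly, for every number of groups $h$, every budget $R$ and every fairness tolerance $\alpha$. For $\alpha=0$ it is $h\ln(1+R/h)/\ln(1+R)$, which is less than $h$. It equals $1$ precisely when $\alpha\ge R/(R+1)$, and in between it is the maximum of an explicit function of one variable. The formula for $\alpha=0$ extends to a class of families that includes both the power laws and all scale families. Finally, for exponents bounded away from $1$, we determine the worst case up to an absolute constant.
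\end{abstract}

\section{Introduction}

Many resources have to be placed before anyone knows where they will be needed. A planner who wants to serve as many people as possible may then leave some groups with a much smaller chance of service than others. Elzayn et al.~\cite{elzayn} studied this problem with a requirement of \emph{$\alpha$-fairness}: the chance that a person in need is served may differ between groups by at most $\alpha$. The expected number of people served is the \emph{utilization}. The \emph{Price of Fairness} (PoF) is the factor by which the requirement reduces the best possible utilization.

Donahue and Kleinberg~\cite{dk}, whose version of the model we use, proved three bounds for a divisible resource. The PoF is always at most $1/\alpha$. It is $1$ when the demands have positive densities and are rescalings of one distribution. And it is at most $hH_h\approx h\ln h$ when there are $h$ groups whose demands follow power laws $P(C_i>v)=(1+v)^{-b_i}$ with arbitrary exponents $b_i>1$. The last bound came without a matching lower bound, and their experiments typically gave values near $1.1$. Mettanant and Fakcharoenphol~\cite{mf} later showed that the PoF is close to $1$ for concentrated demands when a little unfairness is allowed. For power laws we know of no improvement on the bounds of \cite{dk}. This leaves the question of how large the price can really be, and how it depends on the budget and the tolerance.

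\paragraph{The present work: The exact worst case for power laws.}
Our main result, Theorem~\ref{thm:main}, gives the supremum $W(h,R,\alpha)$ of the PoF over all exponents, for every $h$, every budget $R$ and every $\alpha$. Under exact fairness,
\[
W(h,R,0)=\frac{h\ln(1+R/h)}{\ln(1+R)}<\min\Big\{h,\ \frac{R}{\ln(1+R)}\Big\}.
\]
So the best bound in terms of $h$ alone is $h$, and for a fixed budget the price stays bounded however many groups there are. Most of the work lies in the case $\alpha>0$. There we prove that the worst case is approached when one exponent tends to $1$ and all the others are equal. One consequence is the best possible bound that does not involve the budget:
\[
\sup_{R>0}W(h,R,\alpha)=\sup_{x>0}\ \frac{x+(h-1)(1-e^{-x})}{x+(h-1)\alpha}.
\]
With ten groups and $\alpha=0.1$ this is about $3.57$, whereas $hH_h\approx29.3$ and $1/\alpha=10$.

Along the way we refine the bound $1/\alpha$ for arbitrary demands (Theorem~\ref{thm:general}), and we show that scale families and power laws obey a single tight bound at $\alpha=0$ (Theorem~\ref{thm:warp}). We finish with exponents that are bounded away from $1$ (Theorem~\ref{thm:bounded}). Appendix~\ref{app:table} sets these results beside the earlier ones.

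\paragraph{Limitations.}
Our results describe worst cases, and they are consistent with the small values observed in \cite{dk}. As in that paper's power law theorem, the resource is divisible and the power laws share a common scale. When a lower limit is imposed on the exponents, our answer is tight only up to a constant factor.

\section{Motivating example}

Suppose that ten units of a medicine are to be divided between clinics $A$ and $B$. Demand at $B$ is a power law with exponent $2$, so $v$ units serve $v/(1+v)$ patients on average, out of an expected demand of $1$. The exponent at $A$ is barely above $1$. In the limit, $v$ units at $A$ serve $\ln(1+v)$ patients on average. This is a vanishing fraction of the expected demand at $A$, which comes mostly from rare, enormous outbreaks. Table~\ref{tab:example} shows the best allocations at three tolerances.

\begin{table}[ht]
\centering
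\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & $(v_A,v_B)$ & Chances of service & Utilization & PoF\\ \hline
$1$ & $(8,2)$ & $(0,\,2/3)$ & $\ln 9+2/3\approx2.86$ & $1$\\
$1/2$ & $(9,1)$ & $(0,\,1/2)$ & $\ln 10+1/2\approx2.80$ & $1.02$\\
$0$ & $(10,0)$ & $(0,\,0)$ & $\ln 11\approx2.40$ & $1.19$\\ \hline
\end{tabular}
\caption{Best $\alpha$-fair allocations for $b_B=2$, in the limit $b_A\to1$.}
\label{tab:example}
\end{table}

Now let $b_B$ tend to $1$ as well, but much more slowly than $b_A$. Exact fairness still sends everything to $A$, while the best allocation becomes $(5,5)$. The price at $\alpha=0$ rises to $2\ln6/\ln11\approx1.49$. At $\alpha=1/2$, however, the price falls to $1$, because both chances of service are now near zero. The worst exponents therefore depend on $\alpha$. With many groups, we will also have to rule out that a mixture of many different exponents does more harm.

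\section{Formal model and related settings}

\subsection{Model detail}
There are $h\ge2$ groups and a budget $R>0$. Group $i$ has a random demand $C_i\ge0$ with mean $\mu_i\in(0,\infty)$, and we write $M=\sum_i\mu_i$. An allocation is a vector $\mathbf v\ge0$ with $\sum_iv_i\le R$. The utilization and the probability of service in group $i$ are
\[
u_i(v_i)=\mathbb E\min(C_i,v_i),\qquad q_i(v_i)=u_i(v_i)/\mu_i .
\]
The function $u_i$ is continuous and concave, with right derivative $P(C_i>v)$. An allocation is $\alpha$-fair if $q_i(v_i)-q_j(v_j)\le\alpha$ for all $i,j$. For $\alpha\in[0,1]$, let $U_\alpha$ be the maximum of $\sum_iu_i(v_i)$ over $\alpha$-fair allocations. Then $U_1$ is the unconstrained maximum, and
\[
\PoF(\alpha)=U_1/U_\alpha .
\]
We read $1/\alpha$ as $\infty$ when $\alpha=0$.

\paragraph{Assumptions.}
In \cite{dk} the whole budget must be spent. This does not change $U_\alpha$, as Lemma~\ref{lem:fill} in Appendix~\ref{app:lemmas} recalls. We allow $R$ to be any positive real number. Power laws with a common scale $\sigma\neq1$ are then covered by replacing $R$ with $R/\sigma$.

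\subsection{Related settings}
Bertsimas, Farias and Trichakis~\cite{bft} bound the price of proportional and max-min fairness over convex utility sets, and Cao, Ding and Granot~\cite{cdg} make those bounds tight. Their max-min criterion compares each player's utility with the most that the player could feasibly obtain. Here it is compared with mean demand, which may far exceed the budget, so their bounds do not transfer. Indeed, $\PoF(0)$ is unbounded for two groups with arbitrary demands~\cite{dk}. Bachmat and Livni Navon~\cite{bl} find an unbounded price for equal opportunity in another model, where individuals are selected by predicted risk.

\section{A general bound on the Price of Fairness}

We first show that any bound for exact fairness gives a bound for every tolerance.

\begin{theorem}\label{thm:general}
For arbitrary demands and every $\alpha\in[0,1]$,
\[
\PoF(\alpha)\le\frac1{\alpha+(1-\alpha)/\PoF(0)} .
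\]
For each value of $\PoF(0)$ there is an instance in which equality holds for all $\alpha$.
\end{theorem}

Dropping the second term of the denominator gives the bound $1/\alpha$ of \cite{dk}. An expression of the same shape appears in \cite[Theorem~4]{elzayn} as the worst-case price in a different, random discovery model.

\begin{proof}
Let $\mathbf v$ attain $U_1$ and let $\mathbf v'$ attain $U_0$. By concavity, the amount $\alpha v_i+(1-\alpha)v_i'$ gives group $i$ a probability of service of at least $\alpha q_i(v_i)+(1-\alpha)q_i(v_i')$. Reduce each amount until equality holds. Since $q_i(v_i')$ does not depend on $i$, the resulting allocation is $\alpha$-fair. Hence $U_\alpha\ge\alpha U_1+(1-\alpha)U_0$, which is the stated bound.

For equality, take $R=1$ and $C_1=1$, and let $C_2$ be $n\ge1$ with probability $p\in(0,1]$ and $0$ otherwise. The allocation $(v_1,1-v_1)$ has utilization $p+(1-p)v_1$, and the largest $\alpha$-fair value of $v_1$ is $(1+\alpha n)/(1+n)$. So $U_\alpha$ is affine in $\alpha$. As $p$ and $n$ vary, $\PoF(0)$ takes every value in $[1,\infty)$.
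\end{proof}

\section{Tight PoF under exact fairness for warped scale families}

\subsection{Illustrative example for power laws}
The power law with exponent $b>1$ has mean $\mu=1/(b-1)$, and we will index it by this mean. Integrating its tail gives
\begin{equation}\label{eq:lomax}
q(\mu,v)=1-(1+v)^{-1/\mu},\qquad u(\mu,v)=\mu\big(1-e^{-\ln(1+v)/\mu}\big).
\end{equation}
The group therefore behaves like an \emph{exponential} group of mean $\mu$ that has been given $\ln(1+v)$ units. Exponential groups have PoF equal to $1$ \cite{dk}. So the whole loss comes from the fact that $\sum_i\ln(1+v_i)$ depends on how the budget is split.

\subsection{Proof of the general bound}
Let $Z\ge0$ have mean $1$, and put $\varphi(x)=\mathbb E\min(Z,x)$. Let $Y$ be an increasing concave bijection of $[0,\infty)$ with $Y(v)\le v$. For $\mu>0$, the function
\[
v\mapsto\mu\,\varphi\big(Y(v)/\mu\big)
\]
is concave, nondecreasing and at most $v$, and it tends to $\mu$. Its right derivative is therefore the tail of a demand with mean $\mu$, and the function itself is that demand's utilization. We call these demands the \emph{warped scale family} of $(Z,Y)$. Set
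\[
L=Y(R),\qquad \Lambda=hY(R/h).
\]
Concavity and monotonicity give $L\le\Lambda<hL$.

\begin{theorem}\label{thm:warp}
If all $h$ demands belong to the warped scale family of $(Z,Y)$, then
\[
\PoF(0)\le\frac{\varphi(\Lambda/M)}{\varphi(L/M)}\le\frac{\Lambda}{L}.
\]
For every $Z$, $Y$, $h$ and $R$, the supremum of $\PoF(0)$ over the means is exactly $\Lambda/L$.
\end{theorem}

We bound the two utilizations separately, and then give matching instances.

\begin{lemma}\label{lem:two}
$U_1\le M\varphi(\Lambda/M)$ and $U_0\ge M\varphi(L/M)$.
\end{lemma}
\begin{proof}
Every allocation has $\sum_iY(v_i)\le\Lambda$, because $Y$ is concave and increasing. Jensen's inequality with weights $\mu_i/M$ then gives $\sum_i\mu_i\varphi(Y(v_i)/\mu_i)\le M\varphi(\Lambda/M)$.

For the second bound we use the mean-weighted split studied in \cite{mf}, but apply it after warping. Let $v_i=Y^{-1}(L\mu_i/M)$. As $Y^{-1}$ is convex and vanishes at $0$, we have $v_i\le R\mu_i/M$, so the budget is respected. Every group has probability of service $\varphi(L/M)$.
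\end{proof}

\begin{lemma}\label{lem:tight}
If $\mu_1=n^2$ and $\mu_2=\dots=\mu_h=n$, then $\liminf_{n\to\infty}\PoF(0)\ge\Lambda/L$.
\end{lemma}
\begin{proof}
Let $p=P(Z>0)>0$, so that $\varphi(x)\le px$ and $\varphi(x)/x\to p$ as $x\to0$. The even split has utilization $\sum_i\mu_i\varphi(\Lambda/(h\mu_i))$, which tends to $p\Lambda$. In a $0$-fair allocation, the common probability of service is at most $q_1(R)\le pL/n^2$. Hence $U_0\le pLM/n^2$, which tends to $pL$.
\end{proof}

Since $\varphi(x)/x$ is nonincreasing, Lemma~\ref{lem:two} gives both inequalities of Theorem~\ref{thm:warp}. Lemma~\ref{lem:tight} gives the supremum. \qed

\subsection{Families covered by the bound}
With $Y(v)=v$ we obtain every scale family, and $\Lambda/L=1$. This recovers the PoF of $1$ from \cite{dk}, with no assumption about densities. With $Z$ exponential and $Y$ differentiable, we have $\mathbb E[C-v\mid C>v]=\mu/Y'(v)$. These families belong to the proportional mean residual life model of Oakes and Dasu~\cite{od}. The power laws are the case $Y(v)=\ln(1+v)$.

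Between the exponentials and the power laws lie the stretched exponential tails given by $Y(v)=((1+v)^\gamma-1)/\gamma$, with $0<\gamma<1$. Here $Y(v)/v^\gamma$ increases to $1/\gamma$. So the supremum of $\PoF(0)$ over all means and budgets is exactly $h^{1-\gamma}$.

\section{Exact worst-case PoF for power laws at every tolerance}

From now on all demands are power laws, so $L=\ln(1+R)$ and $\Lambda=h\ln(1+R/h)$. Let $W(h,R,\alpha)$ be the supremum of $\PoF(\alpha)$ over all exponents $b_1,\dots,b_h>1$. For $0<\alpha<1$ put $\tau=-\ln(1-\alpha)$, and note that $\tau<L$ exactly when $\alpha<R/(R+1)$. For $\tau\le x\le L$ define
\[
m(x)=\frac1x\ln\frac{R+h}{e^x+h-1},\qquad
\Psi(x)=\frac{x+m(x)\big[x+(h-1)(1-e^{-x})\big]}{(h-1)\alpha\, m(x)+\ln\big(R+h-(h-1)e^{\tau m(x)}\big)} .
\]

\begin{theorem}\label{thm:main}
For every $h\ge2$ and $R>0$,
\[
W(h,R,\alpha)=
\begin{cases}
\dfrac{h\ln(1+R/h)}{\ln(1+R)} & \text{if }\alpha=0,\\[3mm]
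\displaystyle\max_{\tau\le x\le L}\Psi(x) & \text{if }0<\alpha<R/(R+1),\\[3mm]
1 & \text{if }R/(R+1)\le\alpha\le1 .
\end{cases}
\]
In the first two cases $W(h,R,\alpha)>1$.
\end{theorem}

The case $\alpha=0$ is Theorem~\ref{thm:warp}, where $\Lambda>L$ by strict concavity. The case $\alpha=1$ is trivial. So fix $0<\alpha<1$. The proof proceeds through a series of lemmas. We first enlarge the set of instances so that a worst one exists. We then show that it has a group with exponent $1$, and finally that its other groups are identical.

\subsection{A worst instance exists}
We allow the vector of means $\bmu$ to range over the compact set $[0,\infty]^h$, taking limits in \eqref{eq:lomax}.
\begin{itemize}
\item A group with $\mu_i=\infty$ is \emph{critical}. It has $u(\infty,v)=\ln(1+v)$ and $q(\infty,v)=0$.
\item A group with $\mu_i=0$ is \emph{empty}. It has $u(0,v)=0$ and is left out of the fairness constraint. We may assume that it receives nothing.
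\end{itemize}
When all groups are empty, we define the PoF to be $1$.

\begin{lemma}\label{lem:cont}
For $0<\alpha<1$, $\PoF(\alpha)$ is a continuous function of $\bmu\in[0,\infty]^h$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Since $(0,\infty)^h$ is dense, $\rho:=W(h,R,\alpha)$ is the maximum of the PoF over $[0,\infty]^h$. Call a maximizer $\bmu$ a \emph{worst instance}. As is usual in fractional programming~\cite{dinkelbach}, we use maximality in the form
\begin{equation}\label{eq:max}
U_1(\tilde\bmu)-\rho\,U_\alpha(\tilde\bmu)\le0\quad\text{for all }\tilde\bmu,\qquad\text{with equality at }\tilde\bmu=\bmu .
\end{equation}
Derivatives with respect to a mean will involve the increasing function $A(x)=1-(1+x)e^{-x}$. It satisfies
\begin{equation}\label{eq:A}
\frac{\partial u}{\partial\mu}(\mu,v)=A\Big(\frac{\ln(1+v)}{\mu}\Big),\qquad A'(x)=xe^{-x},\qquad A(\tau)=\alpha-\tau e^{-\tau}.
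\end{equation}

\subsection{One group is critical}

\begin{lemma}\label{lem:critical}
If $\rho>1$, every worst instance has a critical group.
\end{lemma}
\begin{proof}
Suppose that all means in a worst instance $\bmu$ are finite. We leave any empty groups empty, and let all indices range over the other groups. Reaching probability of service $z$ in a group of mean $\mu$ takes $c(\mu,z)=(1-z)^{-\mu}-1$ units. So $U_\alpha(\bmu)$ is the value of the convex program
\[
\max\sum_i\mu_iz_i\quad\text{subject to}\quad\sum_ic(\mu_i,z_i)\le R,\quad z_i-z_j\le\alpha,\quad z_i\in[0,1).
\]
Let $(q_i)$ be an optimal solution. Every $q_i$ is positive. Otherwise all the $q_j$ would lie in $[0,\alpha]$, and we could move a little resource from a group that has some to a group that has none. This keeps all probabilities in $[0,\alpha]$. It also raises utilization, since the marginal utilization $(1+v)^{-b}$ is $1$ at $v=0$ and smaller elsewhere.

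A small constant vector is strictly feasible, so the KKT conditions hold \cite[Section~5.5]{bv}. Let $\lambda\ge0$ be the multiplier of the budget, let $\nu_{ij}\ge0$ be those of the fairness constraints, and put $n_i=\sum_j(\nu_{ij}-\nu_{ji})$. Stationarity and complementary slackness give
\begin{equation}\label{eq:kkt}
\mu_i-n_i=\lambda\mu_i(1-q_i)^{-\mu_i-1},\qquad\sum_in_i=0,\qquad\sum_in_iq_i=\alpha\sum_{i,j}\nu_{ij}\ge0 .
\end{equation}
Summing the first equation over $i$ shows that $\lambda>0$.

Now keep the multipliers fixed and vary the means. By weak duality,
\[
U_\alpha(\tilde\bmu)\le\lambda R+\alpha\sum_{i,j}\nu_{ij}+\sum_iD_i(\tilde\mu_i),
\qquad D_i(\mu):=\max_{0\le z<1}\big[(\mu-n_i)z-\lambda c(\mu,z)\big],
\]
with equality at $\tilde\bmu=\bmu$. The bracket has a negative second derivative in $z$, and for $\mu=\mu_i$ it is maximized at the interior point $q_i$. By the implicit function theorem, $D_i$ is differentiable at $\mu_i$. Writing $t_i=-\ln(1-q_i)>0$ and using \eqref{eq:kkt},
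\[
D_i'(\mu_i)=q_i-\lambda t_i(1-q_i)^{-\mu_i}=A(t_i)+\frac{n_i}{\mu_i}\,t_i(1-q_i).
\]

Let $\mathbf v$ attain $U_1(\bmu)$, and put $x_i=\ln(1+v_i)/\mu_i$ and $p_i=1-e^{-x_i}$. We have $U_1(\tilde\bmu)\ge\sum_iu(\tilde\mu_i,v_i)$, with equality at $\bmu$. So \eqref{eq:max} shows that $\sum_i[u(\tilde\mu_i,v_i)-\rho D_i(\tilde\mu_i)]$ has a local maximum at $\bmu$. By \eqref{eq:A}, this means
\begin{equation}\label{eq:foc}
A(x_i)-\rho A(t_i)=\rho\,\frac{n_i}{\mu_i}\,t_i(1-q_i)\qquad\text{for every }i.
\end{equation}

As a function of $p=1-e^{-x}$, the quantity $A(x)$ has derivative $x$, and so it is convex. Thus $A(x_i)\ge A(t_i)+t_i(p_i-q_i)$. Also $t_iq_i-A(t_i)=t_i-q_i>0$. Therefore
\[
A(x_i)-\rho A(t_i)\ge t_i(p_i-\rho q_i)+(\rho-1)(t_i-q_i)>t_i(p_i-\rho q_i).
\]
Substitute \eqref{eq:foc}, multiply by $\mu_i/t_i$ and sum over $i$:
\[
\rho\sum_in_i(1-q_i)>\sum_i\mu_i(p_i-\rho q_i)=U_1(\bmu)-\rho\,U_\alpha(\bmu)=0 .
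\]
By \eqref{eq:kkt} the left side is at most $0$, a contradiction.
\end{proof}

Once there is a critical group, both optimal allocations can be written down by equalizing marginal utilizations, as is done in \cite{dk} for the unconstrained one. For a mean $\mu\in[0,\infty]$, write $w=\mu/(1+\mu)\in[0,1]$ for the reciprocal of the exponent.

\begin{lemma}\label{lem:alloc}
Suppose $\mu_1=\infty$, and define $s,s'>0$ by
\[
\sum_ie^{sw_i}=R+h=\sum_ie^{\min(s'w_i,\ \tau\mu_i)} .
\]
Then $v_i=e^{sw_i}-1$ is the unique allocation attaining $U_1$, and $v_i'=e^{\min(s'w_i,\,\tau\mu_i)}-1$ attains $U_\alpha$. Moreover $s\le s'$ and $s\le L$. Finally, $\PoF(\alpha)>1$ if and only if some group has $0<\mu_i<\infty$ and $s/(1+\mu_i)>\tau$.
\end{lemma}
\begin{proof}
Both sums are continuous and equal $h$ at zero. Because of group $1$, they increase strictly to infinity. So $s$ and $s'$ are well defined. Comparing terms gives $s\le s'$ and $e^s+h-1\le R+h$.

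A nonempty group has marginal utilization $(1+v)^{-1/w_i}$. Hence $v_i$ is the unique maximizer of $u(\mu_i,v)-e^{-s}v$ over $v\ge0$, and the same is true for an empty group. Since $\sum_iv_i=R$, summing over $i$ shows that $\mathbf v$ is the unique optimum.

Group $1$ always has probability of service $0$. So $\alpha$-fairness amounts to the caps $v\le e^{\tau\mu_i}-1$. Under its cap, $v_i'$ maximizes $u(\mu_i,v)-e^{-s'}v$. Since $\sum_iv_i'=R$, the allocation $\mathbf v'$ attains $U_\alpha$. By uniqueness, $\PoF(\alpha)>1$ exactly when $\mathbf v$ violates a cap, that is, when $sw_i>\tau\mu_i$ for some $i$.
\end{proof}

\subsection{The other groups are identical}
In this subsection $\rho>1$, and $\bmu$ is a worst instance with $\mu_1=\infty$. We fix its numbers $s$ and $s'$, which satisfy $s'\ge s>\tau$ by Lemma~\ref{lem:alloc}. For $\mu\in[0,\infty]$ define
\[
\psi(\mu)=\max_{v\ge0}\big[u(\mu,v)-e^{-s}v\big],\qquad
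\chi(\mu)=\max_{0\le v\le e^{\tau\mu}-1}\big[u(\mu,v)-e^{-s'}v\big],\qquad g=\psi-\rho\chi .
\]
The maximizers are $e^{sw}-1$ and $e^{\min(s'w,\,\tau\mu)}-1$, so $g$ is continuous on $[0,\infty]$. The cap binds when $\mu\le\mu_c:=s'/\tau-1$, and there $\chi(\mu)=\alpha\mu-e^{-s'}(e^{\tau\mu}-1)$. By \eqref{eq:A}, $g$ is continuously differentiable on $[0,\infty)$, with
\begin{equation}\label{eq:g}
g'(\mu)=A\Big(\frac s{1+\mu}\Big)-\rho\cdot
\begin{cases}
\alpha-\tau e^{\tau\mu-s'} & \text{if }\mu\le\mu_c,\\[1mm]
A\big(s'/(1+\mu)\big) & \text{if }\mu\ge\mu_c .
\end{cases}
\end{equation}
Both branches equal $A(\tau)$ at $\mu_c$.

\begin{lemma}\label{lem:stationary}
For each $i\ge2$, the mean $\mu_i$ is finite and $g'(\mu_i)\le0$. If $\mu_i>0$, then $g'(\mu_i)=0$.
\end{lemma}
\begin{proof}
Obtain $\tilde\bmu$ by changing $\mu_i$ to a mean $\mu$ whose $w$ is close to $w_i$. Group $1$ is still critical, so
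\[
U_\alpha(\tilde\bmu)\le e^{-s'}R+\sum_j\chi(\tilde\mu_j)=U_\alpha(\bmu)+\chi(\mu)-\chi(\mu_i).
\]
To bound $U_1(\tilde\bmu)$ from below, start from $\mathbf v$, give group $i$ the amount $e^{sw}-1$, and let group $1$ absorb the difference. That difference is $O(|w-w_i|)$. Group $1$ holds $e^s-1>0$ units and has marginal utilization $e^{-s}$, so
\[
U_1(\tilde\bmu)\ge U_1(\bmu)+\psi(\mu)-\psi(\mu_i)-O\big((w-w_i)^2\big).
\]
Together with \eqref{eq:max}, these bounds give
\begin{equation}\label{eq:local}
g(\mu)-g(\mu_i)\le O\big((w-w_i)^2\big).
\end{equation}
For finite $\mu_i$, this proves both statements about $g'(\mu_i)$.

It remains to exclude $\mu_i=\infty$, that is, $w_i=1$. Since $A(x)\sim x^2/2$ as $x\to0$, equation \eqref{eq:g} gives
\[
\frac{dg}{dw}=(1+\mu)^2g'(\mu)\longrightarrow\frac{s^2-\rho s'^2}{2}<0\qquad\text{as }w\to1 .
\]
So near $w=1$, the difference $g(\mu)-g(\infty)$ is at least a positive multiple of $1-w$. This contradicts \eqref{eq:local}.
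\end{proof}

The next lemma shows that these conditions leave room for only one value of the mean.

\begin{lemma}\label{lem:cross}
If $0\le\mu_0<\mu<\infty$ and $g'(\mu)\ge0$, then $g'(\mu_0)>0$.
\end{lemma}
\begin{proof}
We first show that $g''(\mu)<0$ at every $\mu\in[0,\infty)$ where $g'(\mu)\ge0$. Since $s\le s'$ and $\rho>1$, equation \eqref{eq:g} shows that $g'<0$ on $[\mu_c,\infty)$. So $\mu<\mu_c$, which means $\tau\mu-s'<-\tau$. Put $x=s/(1+\mu)$. Then
\[
A(x)\ge\rho\big(\alpha-\tau e^{\tau\mu-s'}\big)>\rho A(\tau),
\]
and hence $x>\tau$. With $\mu$ held fixed, consider
\[
G(\xi)=A(\xi)-\rho\big(\alpha-\tau e^{\tau\mu-\xi(1+\mu)}\big),\qquad\tau\le\xi\le x .
\]
We have $G(\tau)=(1-\rho)A(\tau)<0$. Because $s\le s'$, we also have $G(x)\ge g'(\mu)\ge0$. So $G'$ is positive somewhere in $(\tau,x)$. Now
\[
G'(\xi)=e^{-\xi}\Big[\xi-\rho\tau(1+\mu)e^{-(\xi-\tau)\mu}\Big],
\]
and the bracket increases with $\xi$. It follows that $G'(x)>0$, that is, $xe^{-x}>\rho\tau(1+\mu)e^{\tau\mu-s}$. Differentiating \eqref{eq:g} and using $s\le s'$ once more,
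\[
g''(\mu)=-\frac{x^2e^{-x}}{1+\mu}+\rho\tau^2e^{\tau\mu-s'}<\rho\tau(\tau-x)e^{\tau\mu-s}<0 .
\]

Now take $\mu_0<\mu$ as in the statement. The maximum of $g'$ on $[\mu_0,\mu]$ is positive, since $g'(\mu)\ge0$ and $g''(\mu)<0$. Wherever this maximum is attained we have $g''<0$, so it can only be attained at the left endpoint $\mu_0$.
\end{proof}

If $\mu_i<\mu_j$ for some $i,j\ge2$, then Lemma~\ref{lem:stationary} gives $g'(\mu_j)=0$ and $g'(\mu_i)\le0$. This contradicts Lemma~\ref{lem:cross}. Hence $\mu_2=\dots=\mu_h<\infty$.

\subsection{Combining the lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an instance $(\infty,m,\dots,m)$ with $0<m<\infty$, and put $x=s/(1+m)$. The equation defining $s$ reads $e^{xm}(e^x+h-1)=R+h$, which says that $m=m(x)$ and forces $x<L$. Conversely, every $x\in(\tau,L)$ arises in this way, from the mean $m=m(x)>0$.

By Lemma~\ref{lem:alloc}, the PoF of this instance exceeds $1$ exactly when $x>\tau$. In that case $s'\ge s>\tau(1+m)$, so the best fair allocation holds groups $2,\dots,h$ at their caps. Thus
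\[
U_1=x(1+m)+(h-1)m(1-e^{-x}),\qquad
U_\alpha=(h-1)\alpha m+\ln\big(R+h-(h-1)e^{\tau m}\big),
\]
and the PoF is $\Psi(x)$. So $W\ge\Psi(x)>1$ for every $x\in(\tau,L)$.

On the other hand, suppose $W>1$. By Lemmas~\ref{lem:cont}--\ref{lem:cross}, a worst instance has the form $(\infty,m,\dots,m)$ after relabeling, and the last part of Lemma~\ref{lem:alloc} gives $0<m<\infty$ and $x>\tau$. So $W=\Psi(x)$ for some $x\in(\tau,L)$.

Therefore $W=1$ if $\tau\ge L$, and otherwise $W$ is the maximum of $\Psi$ on $(\tau,L)$. The endpoints may be included because $\Psi(\tau)=\Psi(L)=1$.
\end{proof}

The bound $hH_h$ of \cite{dk} does not involve the budget. We can now give the best bound of that kind.

\begin{corollary}\label{cor:budget}
The supremum of $W(h,R,\alpha)$ over $R$ equals its limit as $R\to\infty$. For $\alpha=0$ this value is $h$. For $0<\alpha<1$ it is
\[
P(h,\alpha)=\max_{x>0}\ \frac{x+(h-1)(1-e^{-x})}{x+(h-1)\alpha},
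\]
which is the unique solution $P\in(1,h)$ of
\[
(h-1)\,\alpha P=h-P-(P-1)\ln\frac{h-1}{P-1}.
\]
\end{corollary}
\begin{proof}
For $\alpha=0$ we have $\Lambda/L<h$ and $\Lambda/L\to h$. Let $0<\alpha<1$, and call the displayed ratio $r(x)$. It exceeds $1$ exactly when $x>\tau$, and it tends to $1$ as $x\to\infty$. So its maximum $P>1$ is attained at some $x^*>\tau$.

For $\tau\le x\le L$ and $m=m(x)$, the identity $R+h-(h-1)e^{xm}=e^{x(1+m)}$ gives
\begin{equation}\label{eq:sandwich}
x(1+m)\le\ln\big(R+h-(h-1)e^{\tau m}\big)\le L .
\end{equation}
By the left inequality,
\[
\Psi(x)\le\frac{x+m[x+(h-1)(1-e^{-x})]}{x+m[x+(h-1)\alpha]}\le r(x),
\]
so $W\le P$ for every $R$. Now fix $x=x^*$ and let $R\to\infty$. Then $m\to\infty$ and $L/m\to x$. By \eqref{eq:sandwich}, the logarithm in $\Psi$ is asymptotic to $xm$, so $\Psi(x^*)\to r(x^*)=P$.

Finally, $r'(x^*)=0$ gives $P=1+(h-1)e^{-x^*}<h$. Eliminating $x^*$ from $r(x^*)=P$ gives the stated equation. Its left side increases in $P$. Its right side has derivative $-\ln\frac{h-1}{P-1}<0$ on $(1,h)$, so the solution is unique.
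\end{proof}

\section{PoF up to a constant for exponents bounded away from 1}

The worst instances above have an exponent tending to $1$. Suppose instead that $b_i\ge1+1/\bar\mu$ for all $i$, or equivalently that no mean exceeds a given $\bar\mu\in(0,\infty)$. Let $\overline W$ be the supremum of $\PoF(\alpha)$ over these instances. For real $j>0$ put $\ell(j)=j\ln(1+R/j)$. This function is increasing, $\ell(j)/j$ is decreasing, $\ell(1)=L$ and $\ell(h)=\Lambda$. Define
\[
k=\min\big\{h,\ \max\{1,\Lambda/\bar\mu\}\big\},\qquad K=\Lambda/\ell(k)\ge1 .
\]

\begin{theorem}\label{thm:bounded}
For all $h$, $R$, $\alpha$ and $\bar\mu$,
\[
\frac18\min\Big\{\frac1\alpha,\,K\Big\}\le\overline W\le\frac{e}{e-1}\min\Big\{\frac1\alpha,\,K\Big\}.
\]
Moreover $K\le\bar\mu/\ln(1+\bar\mu)$, whatever the number of groups and the budget.
\end{theorem}

When $\bar\mu\ge\Lambda$ we have $K=\Lambda/L$. Together with Theorems~\ref{thm:general} and~\ref{thm:warp}, this shows that the exact value in Theorem~\ref{thm:main} is of order $\min\{1/\alpha,\Lambda/L\}$, uniformly in all three parameters.

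\begin{proof}
\emph{Upper bound.} By Theorem~\ref{thm:general}, it is enough to show that $\PoF(0)\le\frac e{e-1}K$. Choose $t$ with $\sum_i(e^{t\mu_i}-1)=R$. Giving $e^{t\mu_i}-1$ units to group $i$ is $0$-fair, so
\[
U_0\ge M(1-e^{-t})\ge(1-1/e)\min\{M,tM\}.
\]
Let $j=\max\{1,M/\bar\mu\}$. Every mean is at most $M/j$, so convexity gives $R\le j(e^{tM/j}-1)$. Equivalently,
\[
tM\ge f(M):=\ell\big(\max\{1,M/\bar\mu\}\big).
\]
The function $f$ is nondecreasing, $f(M)/M$ is nonincreasing, and $f(\Lambda)\ge\ell(k)$. Hence $f(M)\ge\min\{M,\Lambda\}/K$. Lemma~\ref{lem:two} gives $U_1\le\min\{M,\Lambda\}$, and so $U_0\ge(1-1/e)U_1/K$.

\emph{Lower bound.} If $k=h$, then $K=1$ and there is nothing to prove. Otherwise $\Lambda/\bar\mu\le k<h$. Let $j=\lceil k\rceil\le2k$. Give $j$ groups the mean $\bar\mu$, and give the others the mean $\Lambda/h<\bar\mu$. Since $u$ increases with the mean, the even split shows that $U_1\ge(1-1/e)\Lambda$.

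Because $u(\mu,v)\le\ln(1+v)$, the first $j$ groups have total utilization at most $\ell(j)$ in any allocation. Their total mean is $j\bar\mu\ge\Lambda$, so one of them has probability of service at most $\ell(j)/\Lambda$. The other groups have total mean at most $\Lambda$. In an $\alpha$-fair allocation they therefore contribute at most $\alpha\Lambda+\ell(j)$. As $\ell(j)\le2\ell(k)$, we get $U_\alpha\le\alpha\Lambda+4\ell(k)$, and
\[
\PoF(\alpha)\ge\frac{1-1/e}{\alpha+4/K}\ge\frac18\min\Big\{\frac1\alpha,K\Big\}.
\]

\emph{The bound on $K$.} This is clear if $k=h$. Otherwise $k\ge\Lambda/\bar\mu$, and $\Lambda\le R$ gives $\ell(k)\ge\ell(\Lambda/\bar\mu)\ge(\Lambda/\bar\mu)\ln(1+\bar\mu)$.
\end{proof}

\section{Conclusion}

We have replaced the bound $hH_h$ for power law demand by the exact worst-case Price of Fairness for every number of groups, budget and tolerance. The harmonic factor is unnecessary, while the factor $h$ is necessary. A large price requires many groups, a large budget, a small tolerance and an exponent near $1$, all at once.

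Two questions remain open. The first is to find the exact value in Theorem~\ref{thm:bounded}, where our lower bound places several groups at the smallest permitted exponent. The second is to extend Theorem~\ref{thm:main} to other warped scale families when $\alpha>0$. The calculation in Lemma~\ref{lem:cross} uses the logarithmic warp, and we do not know which other warps force the remaining groups to be identical.

\begin{thebibliography}{9}

\bibitem{bl} E.~Bachmat and I.~Livni Navon. Fairness in limited resources settings. arXiv:2602.23026, 2026.

\bibitem{bft} D.~Bertsimas, V.~F. Farias and N.~Trichakis. The price of fairness. \emph{Operations Research} 59(1):17--31, 2011.

\bibitem{bv} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{cdg} Y.~Cao, Y.~Ding and D.~Granot. Tight bounds for the price of fairness. arXiv:2311.18339, 2023.

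\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13(7):492--498, 1967.

\bibitem{dk} K.~Donahue and J.~Kleinberg. Fairness and utilization in allocating resources with uncertain demand. In \emph{Proceedings of FAT* 2020}, 658--668. arXiv:1906.09050.

\bibitem{elzayn} H.~Elzayn, S.~Jabbari, C.~Jung, M.~Kearns, S.~Neel, A.~Roth and Z.~Schutzman. Fair algorithms for learning in allocation problems. In \emph{Proceedings of FAT* 2019}, 170--179. arXiv:1808.10549.

\bibitem{mf} V.~Mettanant and J.~Fakcharoenphol. Fair resource allocation for demands with sharp lower tail inequalities. arXiv:2101.12403, 2021.

\bibitem{od} D.~Oakes and T.~Dasu. A note on residual life. \emph{Biometrika} 77(2):409--410, 1990.

\end{thebibliography}

\appendix

\section{Summary table}\label{app:table}

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{4.6cm}|p{3.2cm}|p{7cm}}
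Setting & Bound in \cite{dk} & This paper\\ \hline
Arbitrary demands & $1/\alpha$ & $1/\big(\alpha+(1-\alpha)/\PoF(0)\big)$, tight (Theorem~\ref{thm:general})\\
Warped scale family, $\alpha=0$ & $1$ when $Y(v)=v$ & exactly $hY(R/h)/Y(R)$ (Theorem~\ref{thm:warp})\\
Power laws, given $h,R,\alpha$ & $\min\{hH_h,1/\alpha\}$ & exact value (Theorem~\ref{thm:main})\\
Power laws, given $h,\alpha$ & $\min\{hH_h,1/\alpha\}$ & exactly $P(h,\alpha)$ (Corollary~\ref{cor:budget})\\
Power laws, given $h$ & $hH_h$ & exactly $h$ (Corollary~\ref{cor:budget})\\
Power laws, $b_i\ge1+1/\bar\mu$ & $\min\{hH_h,1/\alpha\}$ & $\Theta(\min\{1/\alpha,K\})$ (Theorem~\ref{thm:bounded})
\end{tabular}
\end{center}

\section{Supplementary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
The function $u$ is jointly continuous on $[0,\infty]\times[0,R]$, and $q$ is jointly continuous on $(0,\infty]\times[0,R]$. In particular $U_1$ is continuous in $\bmu$.

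Let $\bmu^n\to\bmu\ne\mathbf 0$, and let $I=\{i:\mu_i>0\}$. Any limit point of $\alpha$-fair allocations for the instances $\bmu^n$ satisfies the fairness constraints among the groups in $I$. Hence $\limsup_nU_\alpha(\bmu^n)\le U_\alpha(\bmu)$.

For the reverse inequality, let $\mathbf v$ attain $U_\alpha(\bmu)$ and fix $\epsilon\in(0,1)$. For $i\in I$, choose $v_i'$ with $u(\mu_i,v_i')=(1-\epsilon)u(\mu_i,v_i)$. Concavity gives $v_i'\le(1-\epsilon)v_i$. Every probability of service is multiplied by $1-\epsilon$, so these probabilities now differ by at most $(1-\epsilon)\alpha<\alpha$.

Let $\theta_n=\min_{i\in I}q(\mu_i^n,v_i')$, which converges to a limit below $1$. Give each group $i\notin I$ the amount $(1-\theta_n)^{-\mu_i^n}-1$. This amount tends to $0$, and it yields probability of service $\theta_n$ whenever $\mu_i^n>0$. For large $n$, the resulting allocation respects the budget and is $\alpha$-fair for $\bmu^n$. Its utilization tends to $(1-\epsilon)U_\alpha(\bmu)$. Since $\epsilon$ was arbitrary, $U_\alpha$ is continuous at $\bmu$. It is also positive there, because all sufficiently small allocations are $\alpha$-fair. So the PoF is continuous at $\bmu$.

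Finally, let $\bmu\to\mathbf 0$ with $\bmu\neq\mathbf 0$. The allocation in Lemma~\ref{lem:two}, applied to the nonempty groups, gives $M(1-e^{-L/M})\le U_\alpha\le U_1\le M$. As $M\to0$, the PoF tends to $1$.
\end{proof}

The last lemma is Lemma~1 of \cite{dk}. We include a short proof that covers $\alpha=0$.

\begin{lemma}\label{lem:fill}
For demands with finite positive means, $U_\alpha$ is attained by an allocation that spends the whole budget.
\end{lemma}
\begin{proof}
Let $\mathbf v$ attain $U_\alpha$. Each $q_i$ is continuous, increases strictly while it is below $1$, and tends to $1$. For $\theta\in[0,1)$, replace $v_i$ by $\max\{v_i,q_i^{-1}(\theta)\}$. The probabilities of service become $\max\{q_i(v_i),\theta\}$, so no gap widens and utilization does not fall. The total amount spent is continuous in $\theta$. If it never reaches $R$, then in the limit $\theta\to1$ every group is served with probability $1$, and the remainder can be given to any group.
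\end{proof}

\end{document}
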